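\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\X}{{\bf X}}
\newcommand{\x}{{\bf x}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\fin}{\hfill$\square$\medskip}
\begin{document}

\noindent ADDITIVE REGRESSION ALONG CONTINUOUS PATHS:\\
THE OPTIMAL RATE IN EVERY DIMENSION

\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

We determine the minimax rate of additive regression for a $d$-dimensional mixing covariate process whose paths are only assumed to be continuous and to move. For components of smoothness $k$ and exogenous noise, the integrated quadratic risk is $T^{-1+o(1)}$ if $d\le 2$, and $T^{-2k/(2k+\delta)+o(1)}$ with $\delta=(2d-3)/(2d-1)$ if $d\ge3$. The univariate rate $T^{-2k/(2k+1)}$ is therefore not optimal for any such process. No local time or small ball condition is used: the gain comes from a topological argument.

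\section{Introduction and motivations}

Stone \cite{Stone} showed that an additive regression function with components of smoothness $k$ can be estimated from $n$ independent observations with quadratic risk of order $n^{-2k/(2k+1)}$, whatever the number $d$ of covariates. Debbarh and Maillot \cite{DM,DM2} obtained the corresponding rate $T^{-2k/(2k+1)}$ for a process observed on $[0,T]$; see \cite{BD} for ergodic processes. In continuous time one may hope for more. Following Castellana and Leadbetter \cite{CL}, Bosq \cite{Bosq93,Bosq97} proved that kernel estimators reach the \emph{superoptimal} rate $1/T$ when the paths are irregular enough, and intermediate rates are known \cite{BB}. These improvements rest on bounds for the joint law of the process at two close instants. The strength of such conditions was the reason given in \cite{DM} for turning to additive models.

This leaves a basic question. What is the optimal rate in the additive model if nothing is assumed about the local behaviour of the paths, except that they are continuous? Stone's lower bound does not answer it, since it corresponds to covariates that jump. A continuous coordinate visits every level between two of its values. For $d=1$ this suggests a nearly parametric rate, as for the mean of densely observed curves \cite{CY}. For $d\ge2$, however, one component may be cancelled by the others along the path. We show that with two covariates this cancellation has no effect on the exponent. From three covariates on it does have an effect, which we compute exactly.

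\medskip
Let $\X=(\X_t)_{t\in\R}$ be a strictly stationary process with values in $\CC=[0,1]^d$. We observe $(\X_t,Y_t)_{0\le t\le T}$, where
\begin{equation}\label{model}
Y_t=m(\X_t)+\varepsilon_t,\qquad m(\x)=\sum_{j=1}^d m_j(x_j).
\end{equation}
Fix a real number $k\ge1$ and put $k_0=\lceil k\rceil-1$. Let $\Sigma_k$ be the class of functions $w$ from $[0,1]$ into a Euclidean space, of any finite dimension, such that
\[
|w^{(i)}|\le1\quad(0\le i\le k_0),\qquad |w^{(k_0)}(x)-w^{(k_0)}(y)|\le|x-y|^{k-k_0}.
\]
These functions are $1$-Lipschitz. Let $\mathcal A$ be the class of sums $\sum_j w_j(x_j)$ with $w_j\in\Sigma_k$, and $\mathcal F$ the class of its real-valued members. We write $\|\cdot\|$ for the norm of $L^2(\CC)$ and $|D|$ for the Lebesgue measure of a set $D$.

Our estimator uses the places visited by the path, and gives no weight to the time spent there. Put $n=\lfloor T\rfloor$. Divide $\CC$ into $n^d$ equal cubes and let $G$ be the set of their centres. A vector of $\R^G$ is identified with a step function on $\CC$, and $g_s$ denotes the restriction of a function $g$ to $s\subset G$. For $1\le i\le n$, let $S_i$ be the set of those $p\in G$ for which
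\[
\{t\in[i-1,i]:\ |\X_t-p|_\infty<1/n\}
\]
is not empty. For a continuous path this set of times then has positive measure, and we let $\bar Y_i(p)$ be the average of $Y_t$ over it. Thus $\bar Y_i\in\R^{S_i}$. For a linear map $L:\R^s\to\R^G$, let $\nu(L)$ be the supremum of $\E\|L\xi\|^2$ over the random vectors $\xi$ with $\E\xi_p^2\le1$ for all $p\in s$. Choose maps $L_i:\R^{S_i}\to\R^G$ minimizing the convex and coercive function
\begin{equation}\label{Psi}
\Psi(L_1,\dots,L_n)=\sup_{g\in\mathcal F}\Big\|\sum_{i=1}^nL_i\,g_{S_i}-g_G\Big\|^2+\sum_{i=1}^n\nu(L_i),
\end{equation}
and set $\widetilde m_T=\sum_iL_i\bar Y_i$. Marginal integration \cite{LN} then gives the components and the final estimator,
\begin{equation}\label{est}
\widehat\eta_j(x_j)=\int\widetilde m_T(\x)\,d\x_{-j}-\int\widetilde m_T,\qquad
\widehat m_T(\x)=\sum_{j=1}^d\widehat\eta_j(x_j)+\int\widetilde m_T .
\end{equation}
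The construction depends on the data and on $k$ only.

Our assumptions involve one constant $\kappa\in(0,1)$. The first two concern the paths.

\medskip
\noindent(D.1)\quad The paths of $\X$ are continuous.

\medskip
\noindent(D.2)\quad For every $j$ and every Borel set $D\subset\CC$,
\[
\PP\Big(\X_0\in D,\ \max_{0\le t\le1}X_{t,j}-\min_{0\le t\le1}X_{t,j}\ge\kappa\Big)\ge\kappa|D|.
\]
Condition (D.2) says that the process fills the cube and that each coordinate moves. It holds for small $\kappa$ as soon as $\X_0$ has a density bounded away from zero and $(\X_0,\X_1)$ has a bounded density. The dependence and the noise are controlled as follows.

\medskip
\noindent(A.1)\quad The strong mixing coefficients of $\X$ satisfy $\alpha(t)\le\kappa^{-1}e^{-\kappa t}$.

\medskip
\noindent(N.1)\quad The process $\varepsilon$ is measurable and, conditionally on the whole path $\X$,
\[
\E(\varepsilon_t\mid\X)=0,\qquad|\E(\varepsilon_s\varepsilon_t\mid\X)|\le e^{-\kappa|t-s|}.
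\]
Finally, define
\[
\delta_1=\delta_2=0,\qquad \delta_d=\frac{2d-3}{2d-1}\quad(d\ge3).
\]

\begin{theorem}\label{th1}
Under (D.1), (D.2), (A.1) and (N.1), there are constants $C$ and $T_0$, depending only on $(d,k,\kappa)$, such that for $T\ge T_0$,
\[
\sup_{m\in\mathcal F}\E\|\widehat m_T-m\|^2\le e^{C\sqrt{\log T}}\;T^{-2k/(2k+\delta_d)}.
\]
\end{theorem}

\begin{theorem}\label{th2}
There are constants $\kappa_0,c>0$ with the following property. For every large $T$ there exist a stationary process $\X$, whose marginal density lies between $1/2$ and $2$, and a stationary Gaussian noise independent of $\X$, which satisfy (D.1), (D.2), (A.1) and (N.1) with $\kappa=\kappa_0$, and for which
\[
\inf_{\widehat m}\sup_{m\in\mathcal F}\E\|\widehat m-m\|^2\ge c\,(T\log^2T)^{-2k/(2k+\delta_d)}.
\]
The infimum is over all estimators, including those that use the laws of $\X$ and $\varepsilon$.
\end{theorem}

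For $\kappa\le\kappa_0$, the minimax risk under our assumptions is thus $T^{-2k/(2k+\delta_d)+o(1)}$. For Lipschitz components the exponent equals $1$ when $d\le2$, $10/13$ when $d=3$ and $14/19$ when $d=4$. It tends to Stone's value $2/3$ without reaching it. The whole gain is due to (D.1). Indeed, the other assumptions allow $(\X,\varepsilon)$ to be constant between renewal times and drawn afresh at each of them, and the data then amount to an independent sample of size of order $T$.

Our assumptions and those of \cite{DM} are not nested. We need no smoothness of the design density and no bound on the response. On the other hand, $\X$ stays in a cube, the mixing is geometric, and (N.1) is stronger than $\E(\varepsilon_t\mid\X_t)=0$. The theorems concern the integrated risk, and they leave its subpolynomial factor undetermined.

Choosing linear weights by minimizing a worst-case risk, as in (\ref{Psi}), is a classical idea \cite{SY,Donoho}, and so is the duality with Gaussian priors \cite{Pinsker} that we use to study them. The case $d=2$ relies on a form of the mountain climbing theorem \cite{Homma,Whittaker}. A difference between sums of two and of three univariate functions is also known in the theory of superpositions \cite{Sternfeld}, although we use no result of that theory. The main new tools are Lemmas \ref{geo} and \ref{routes}.

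\section{Proofs}

The proof of Theorem \ref{th1} has two steps. First we show, deterministically, that a large family of additive functions cannot stay hidden along continuous paths. Then we turn this fact into a risk bound by duality. The proof of Theorem \ref{th2} constructs the family that stays hidden best.

Throughout, $n$ is large enough, and $c,C$ are positive constants that may change from line to line. All thresholds and constants depend only on $(d,k,\kappa)$. Put
\[
B=\big\lceil e^{\sqrt{\log n}}\,\big\rceil,\qquad \sigma=0\ \ (d\le2),\qquad\sigma=d-3/2\ \ (d\ge3),
\]
so that $\delta_d=\sigma/(\sigma+1)$. A \emph{path} is a continuous map defined on $[0,1]$. A set lies \emph{within $a$} of another if each of its points is at distance less than $a$ from it.

For a compact set $\mathcal S$ and a linear subspace $P$ of a Euclidean space, the \emph{rank} $r_a(\mathcal S\mid P)$ is the least dimension of a subspace $W$ such that $\mathcal S$ lies within $a$ of $P+W$. We omit $P$ when $P=\{0\}$. The rank is monotone and subadditive in $\mathcal S$. For $w\in\Sigma_k$ and a compact interval $J$,
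\begin{equation}\label{taylor}
r_a(w(J))\le\lceil k\rceil\big(1+|J|a^{-1/k}\big),\qquad\text{and}\qquad r_a(w(J))\le1\ \text{ if }|J|<a.
\end{equation}
The first bound follows from Taylor's formula on subintervals shorter than $a^{1/k}$. By the second, $r_a(w(J)\mid P)$ skips no integer value when an endpoint of $J$ moves continuously.

Let $v=\sum_jv_j(x_j)\in\mathcal A$. Define $\cost_a(\x)$ as the minimum of $r_a(v(\gamma[0,1]))$ over the paths $\gamma$ in $\CC$ that start at $\x$ and whose first coordinate has a range of length at least $\kappa$. The cost counts the directions of $v$ that must be revealed on leaving $\x$. Adding a short segment at the start of a path shows that the cost is upper semicontinuous, hence measurable. A Borel set $D\subset[0,1]$ of positive measure is called \emph{$(K,A)$-spread} if
\[
\big|\{x\in D:\ \dist(v_1(x),P)<A\}\big|\le|D|/2\qquad\text{whenever }\dim P\le K.
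\]

\begin{lemma}\label{geo}
Let $v\in\mathcal A$, let $q\ge B$ be an integer and let $1/n\le A\le1$. If $D$ is $(B^3q,A)$-spread, then for some $a\ge B^{-C}A$,
\[
\int_\CC\cost_a(\x)\,d\x\ \ge\ B^{-C}\,q\,|D|\,\min(1,qA^{1/k})^{\sigma}.
\]
\end{lemma}

For $d\le2$ we need the following approximate form of the mountain climbing theorem.

\begin{lemma}\label{climb}
Let $f:[0,1]\to\R$ and $g:I\to\R$ be continuous, where $I$ is a compact interval, and let the range of $g$ contain that of $f$. For every $b>0$ there are paths $s$ in $[0,1]$ and $t$ in $I$ such that $s(0)=0$, $s(1)=1$ and $|f\circ s-g\circ t|<b$.
\end{lemma}

\noindent{\it Proof:} We may assume that $g$ is not constant and, after shrinking $I$, that it takes its extreme values at the endpoints of $I$. The function $g(t)-f(s)$ is then nonpositive on one horizontal side of $[0,1]\times I$ and nonnegative on the other. Cut this rectangle into small closed cells and colour black those containing a zero. No chain of white cells joins the two horizontal sides. By the chessboard theorem \cite{KST}, if no rook path of white cells joins two opposite sides, then a king path of black cells joins the other two. Follow it from $s=0$ to $s=1$, and use uniform continuity. \fin

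\noindent{\it Proof of Lemma \ref{geo} for $d\le2$:} The case $d=1$ follows from the case $d=2$ by taking $v_2=0$. Put $a=A/B^3$ and $R=\lceil2\sqrt{\log n}\,\rceil$. Fix $y\in[0,1]$ and let $\mathcal Z=\{z:\cost_a(z,y)<q\}$. We shall prove that
\begin{equation}\label{plane}
v_1(\mathcal Z)\text{ lies within $A$ of a subspace of dimension at most }B^3q .
\end{equation}
Then $\mathcal Z$ contains at most half of $D$, and integration over $y$ gives $\int\cost_a\ge q|D|/2$.

Let $Z_0\subset\mathcal Z$ be a finite $A/4$-net of $\mathcal Z$. For each $z\in Z_0$ fix a path attaining $\cost_a(z,y)$, and a subspace $W_z$ of dimension less than $q$ such that the image of this path under $v$ lies within $a$ of $W_z$. Call a path $(f,g)$ in the square \emph{$(P,b)$-admissible for $z$} if $g(0)=y$ and
\begin{equation}\label{adm}
\dist\big(v_1(f(0))-v_1(z),P\big)<b,\qquad \dist\big(v_1(f(t))+v_2(g(t)),P+W_z\big)<b\ \text{ for all }t.
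\end{equation}
Say that $Z\subset Z_0$ has \emph{level $l$} if there are a subspace $P$ with $\dim P\le7lBq$, a set $F\subset[0,1]$ with at most $3B$ points and, for each $z\in Z$, two $(P,4^la)$-admissible paths $(f_z,g_z)$ and $(\tilde f_z,\tilde g_z)$ such that

(a) the range of $f_z$ has an endpoint in $F$;

(b) the range of $\tilde f_z$ has length at most $B^{-l}$;

(c) the range of $\tilde g_z$ contains that of $g_z$.

\noindent The set $Z_0$ has level $0$. To see this, take $P=\{0\}$, let $F$ consist of the multiples of $1/B<\kappa$, and use twice the path fixed above, stopped when its first coordinate first meets $F$. We now show that a nonempty set $Z$ of level $l$ is the union of two sets of level $l+1$. Write $b=4^la$.

The intervals with a given left endpoint are nested, and so are those with a given right endpoint. By (a), there is therefore a set $Z^*\subset Z$ with at most $6B$ elements such that, for each $z\in Z$, the range of $f_z$ is contained in that of $f_{z^*}$ for some $z^*\in Z^*$. Choose $z_-$ and $z_+$ in $Z$ so that $\tilde g_{z_-}$ attains the smallest, and $\tilde g_{z_+}$ the largest, of all the values of the functions $\tilde g_z$. Put
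\[
P'=P+W_{z_-}+W_{z_+}+\sum_{z^*\in Z^*}W_{z^*},\qquad \dim P'\le7(l+1)Bq.
\]
Define $(\bar f,\bar g)(u)$ as $(\tilde f_{z_+},\tilde g_{z_+})(u)$ for $0\le u\le1$, and as $(\tilde f_{z_-},\tilde g_{z_-})(-u)$ for $-1\le u\le0$. The function $\bar f$ may have two values at $0$, and the inequalities below hold for both. Its values lie in the ranges $J_\pm$ of $\tilde f_{z_\pm}$, which have length at most $B^{-l}$. The function $\bar g$ is continuous, and by (c) its range contains that of every $g_z$.

Fix $z\in Z$. Apply Lemma \ref{climb} to $f_z$ and $f_{z^*}$, obtaining $(s_1,t_1)$. Apply it again to $g_{z^*}\circ t_1$ and $\bar g$, obtaining $(s_2,u)$. With $s=s_1\circ s_2$ and $t=t_1\circ s_2$, we have $s(0)=0$, $s(1)=1$ and
\[
|f_z\circ s-f_{z^*}\circ t|<b/2,\qquad|g_{z^*}\circ t-\bar g\circ u|<b/2 .
\]
Both $v_1(f_{z^*})+v_2(g_{z^*})$ and $v_1(\bar f)+v_2(\bar g)$ stay within $b$ of $P'$. Since $v_1$ and $v_2$ are $1$-Lipschitz, it follows that
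\begin{equation}\label{transfer}
\dist\big(v_1(\bar f\circ u)-v_1(f_z\circ s),P'\big)<3b\quad\text{on }[0,1].
\end{equation}
Hence the curve $\gamma_z=(\bar f\circ u,\,g_z\circ s)$ starts at height $y$ and satisfies (\ref{adm}) with $(P',4b)$. It is continuous as long as $u\ne0$.

Let $F'$ consist of the values of $\bar f$ at $0$ and of the multiples of $B^{-l-1}$ in $J_-\cup J_+$. It has at most $3B$ points. Divide $Z$ into two classes.

In the first class, $\bar f\circ u$ never meets $F'$. Then $u$ never vanishes, $\gamma_z$ is continuous, and the range of its first coordinate has length at most $B^{-l-1}$. Its second coordinate has the same range as $g_z$. We keep $F$ and $(f_z,g_z)$, and take $\gamma_z$ as the new $(\tilde f_z,\tilde g_z)$.

In the second class, $\bar f\circ u$ meets $F'$. We stop $\gamma_z$ at the first such time. If $u=0$ at that time, we use the value of $\bar f$ that makes the stopped curve continuous. The range of its first coordinate has an endpoint in $F'$ and length at most $B^{-l-1}$. We use this path twice and replace $F$ by $F'$.

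Both classes have level $l+1$. By induction, $Z_0$ is a union of at most $2^R$ sets of level $R$. For such a set $Z$, one more application of (\ref{transfer}), at time $0$, shows that $v_1(Z)$ lies within $4^{R+1}a\le A/4$ of $P'+v_1(J_-\cup J_+)$. Here $|J_\pm|\le B^{-R}\le A/4$. So $v_1(Z)$ lies within $A/2$ of a subspace of dimension at most $7(R+1)Bq+2$. Since $2^R(7(R+1)Bq+2)\le B^3q$, this proves (\ref{plane}). \fin

\noindent{\it Proof of Lemma \ref{geo} for $d\ge3$:} We construct boxes that a path can leave only at a high cost.

\medskip
\noindent{\it Step 1: regular partitions.} Suppose we are given a subspace $P$, a number $a>0$ and, for each $j\ne2$, a subdivision of $[0,1]$ into $N_j$ compact intervals $I$ with $r_a(v_j(I)\mid P)\le q$. Group these intervals into \emph{blocks} of $B$ consecutive ones, the last block possibly containing fewer. Let $\mathcal B_j$ be the set of blocks. The axis $j\neq2$ is \emph{active} if it has more than one block. A block $J\in\mathcal B_j$ is \emph{thin modulo} a subspace $W$ if $r_{2da}(v_j(J)\mid P+W)\le q$, and \emph{thick} otherwise. We want the following property.

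\medskip
\noindent$(*)$ For each active $j$ there is $\mathcal B_j'\subset\mathcal B_j$, with $\#\mathcal B_j'\ge\#\mathcal B_j/B$, such that for every $W$ of dimension at most $3dBq$, at most a fraction $1/(8d)$ of the blocks in $\mathcal B_j'$ are thin modulo $W$.

\medskip
Put $R=\lceil3d\sqrt{\log n}\,\rceil$. Start with $P=\{0\}$, $a=(2d)^{-R-1}A$, and $N_j\le n^2$ intervals shorter than $a$. Suppose that $(*)$ fails for the axis $j$. Then some $W$ makes more than a fraction $1/(8d)$ of $\mathcal B_j$ thin. Remove these blocks and repeat with the remaining family. After at most $C\log B$ repetitions, fewer than $\#\mathcal B_j/B$ blocks remain. Add to $P$ all the subspaces $W$ that were used, and multiply $a$ by $2d$. As the new subdivision of the axis $j$, take the removed blocks together with the intervals of the remaining blocks. It has at most $2\#\mathcal B_j\le4N_j/B$ members. The other subdivisions are unchanged.

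This operation divides $\prod_jN_j$ by at least $B/4$, so it can be performed at most $R$ times. We end with $(*)$ and
\begin{equation}\label{reg}
\dim P\le CR(\log B)Bq\le B^2q,\qquad B^{-C}A\le a\le A/(2d).
\end{equation}
The set $v_1([0,1])$ lies within $A$ of a subspace of dimension at most $B^2q+Bq\,\#\mathcal B_1$. Since $D$ is spread, $\#\mathcal B_1\ge B^2/2$. In particular the first axis is active and $\#\mathcal B_1'\ge B/2$. At most $1/\kappa$ of its blocks have length at least $\kappa$. We delete these from $\mathcal B_1'$ and cut them into at most $2/\kappa$ blocks shorter than $\kappa$. Let $N$ be the resulting number of blocks on the first axis. Then $\#\mathcal B_1'\ge N/(2B)$, and on this axis the fraction in $(*)$ is at most $1/(4d)$.

\medskip
\noindent{\it Step 2: boxes.} For each block $J$ of an axis $j\ne2$, fix a subspace $V_j(J)$ of dimension at most $Bq$ such that $v_j(J)$ lies within $a$ of $P+V_j(J)$.

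On the second axis fix an arbitrary point $y$. If possible, choose $y^+\ge y$ such that
\[
r_{da}\big(v_2([y,y^+])\mid P\big)=dBq,
\]
and call $y^+$ a \emph{wall}. Otherwise put $y^+=1$, in which case this rank is smaller than $dBq$. Define $y^-\le y$ in the same way, and put $J_2=[y^-,y^+]$. Then $v_2(J_2)$ lies within $da$ of $P+V_2(J_2)$ for a subspace $V_2(J_2)$ of dimension at most $2dBq$.

Consider a box $J_1\times\dots\times J_d$ with $J_j\in\mathcal B_j$ for $j\ne2$, and put $W_j=\sum_{l\ne j}V_l(J_l)$. This subspace does not depend on $J_j$. We have $\dim W_j\le3dBq$ and $\dim W_2\le(d-1)Bq$. For $j\ne2$, a point $x_j\in J_j$ cuts $J_j$ into two compact intervals. Its \emph{depth} is the smaller of the two ranks $r_{2da}(v_j(\cdot)\mid P+W_j)$ of these intervals. We claim that for $\x$ in the box with $x_2=y$,
\begin{equation}\label{trap}
\cost_a(\x)\ge\min\Big(q,\ \min_{j\text{ active}}\mathrm{depth}(x_j)\Big).
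\end{equation}
Let $\gamma$ be a path attaining the cost, and let $W$ be the corresponding subspace. Stop $\gamma$ when its second coordinate reaches a wall or an active coordinate $j$ reaches an endpoint of $J_j$. This happens because $|J_1|<\kappa$, and the stopped path lies in the box. Along it,
\[
v_j(\gamma_j)=v(\gamma)-\sum_{l\ne j}v_l(\gamma_l)
\]
stays within $2da$ of $P+W_j+W$ if $j\ne2$, and within $da$ if $j=2$. If the path was stopped by an active coordinate $j$, then $\dim W\ge\mathrm{depth}(x_j)$. If it was stopped at a wall, then $\dim W\ge dBq-\dim W_2\ge q$. This proves (\ref{trap}).

Suppose that $J_j$ is thick modulo $W_j$. Its points of depth less than $q/4$ form an initial and a final segment, and the closure of each has rank at most $q/4+1$. The closure of the interval left between them has rank at least $q/2-2$. By (\ref{taylor}), the points of depth at least $q/4$ therefore have measure at least
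\[
\ell=c\min(1,qa^{1/k})\le1 .
\]

\noindent{\it Step 3: two lower bounds.} Call a box \emph{locked} if $J_j$ is thick modulo $W_j$ for every active $j\ge3$. In a locked box, the set of points $(x_3,\dots,x_d)$ whose active coordinates all have depth at least $q/4$ has measure at least $\ell^{d-2}$. Draw the blocks $J_j$ of the active axes $j\ge3$ independently and uniformly from $\mathcal B_j'$. By $(*)$, whatever $J_1$ is, the box is locked with probability at least $7/8$. Let $I(y)$ be the integral of $\cost_a$ over the section $\{x_2=y\}$.

First draw $J_1$ uniformly from $\mathcal B_1'$. With probability at least $1/2$, the box is locked and $J_1$ is thick modulo $W_1$. For some fixed $J_3,\dots,J_d$, this therefore holds for half of the blocks in $\mathcal B_1'$. By (\ref{trap}),
\begin{equation}\label{first}
I(y)\ge\frac{N}{4B}\;\ell^{d-1}\;\frac q4 .
\end{equation}

Next let $J_1$ be the block containing a uniform point of $D$. For some fixed $J_3,\dots,J_d$, the blocks $J_1$ giving a locked box cover at least $7/8$ of $D$. The subspace $W_1$ is now fixed. The points of the first axis whose depth in their block is less than $q/(4N)$ form at most $2N$ segments. Every compact subinterval of such a segment has rank less than $q/(4N)$. Apart from a set of arbitrarily small measure, these points are thus mapped by $v_1$ within $2da\le A$ of a subspace of dimension at most $\dim(P+W_1)+q\le B^3q$. Since $D$ is spread, they make up at most half of $D$. By (\ref{trap}),
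\begin{equation}\label{second}
I(y)\ge\frac{3|D|}{8}\;\ell^{d-2}\;\frac q{4N}.
\end{equation}

The unknown number $N$ disappears in the geometric mean of (\ref{first}) and (\ref{second}):
\[
I(y)\ge c\,q\,\ell^{d-3/2}\,(|D|/B)^{1/2}.
\]
Integrating over $y$ and using (\ref{reg}) completes the proof. \fin

\subsection{Proof of Theorem \ref{th1}}

Put $\Delta_n=n^{-2k/(2k+\delta_d)}$. We write $\preceq$ for the order of symmetric matrices and $^*$ for transposition. The next lemma says that a family of additive functions about which the paths give little information must be small.

\begin{lemma}\label{small}
Let $w\in\mathcal A$. Suppose that a random symmetric matrix $Q$ satisfies $w(\X_t)w(\X_t)^*\preceq Q$ for all $t\in[0,1]$, and $\E Q\preceq5n^{-1}I$. Then $\int_\CC|w|^2\le B^C\Delta_n$.
\end{lemma}

\noindent{\it Proof:} Let $\bar w=\int w$, and let $\Gamma_j$ be the covariance matrix of $w_j$ under Lebesgue measure. By (D.2),
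\begin{equation}\label{op}
\bar w\bar w^*+\sum_j\Gamma_j=\int ww^*\preceq\frac5{\kappa n}I.
\end{equation}
So $|\bar w|^2\le C/n$, and by symmetry it suffices to bound $\tr\,\Gamma_1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Gamma_1$. Since $w_1$ stays within $1/n$ of the span of $n$ of its values, $\sum_{i>n}\lambda_i\le n^{-2}$. Fix $i\le n$ and put $\varrho=(i\lambda_i)^{1/2}\le1$. It is enough to prove
\begin{equation}\label{goal}
n\varrho^{2+\delta_d/k}\le B^C,
\end{equation}
for then $\lambda_i\le B^C\Delta_n/i$, and we can sum over $i\le n$.

We may assume that $n\varrho^2\ge B^6$. By (\ref{op}), $i\ge cn\varrho^2$. Hence $q=\lfloor i/B^4\rfloor$ satisfies $q\ge n\varrho^2/B^5\ge B$. Let $\Pi$ be the orthogonal projection onto the span of the first $i$ eigenvectors. Regard $v=\Pi w\in\mathcal A$ as a function with values in this span. For each of its subspaces $P$ of dimension at most $i/2$,
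\begin{equation}\label{far}
\int_0^1\dist(v_1(x),P)^2dx\ge i\lambda_i/2=\varrho^2/2 .
\end{equation}

We claim that for some dyadic $A=2^{-l}\in[1/n,1]$ there is a $(B^3q,A)$-spread set $D$ with
\begin{equation}\label{mass}
A^2|D|\ge\varrho^2/B .
\end{equation}
Suppose not, and fix such an $A$. Start with $D=[0,1]$. As long as (\ref{mass}) holds, more than half of $D$ is mapped by $v_1$ within $A$ of a subspace of dimension at most $B^3q$, and we remove that part from $D$. This stops after at most $C\log n$ steps. Let $P$ be the sum of all the subspaces obtained, over all $A$. Then $\dim P\le CB^3q\log^2n\le i/2$, and $|\{\dist(v_1,P)\ge A\}|<\varrho^2/(BA^2)$ for each $A$. Therefore
\[
\int_0^1\dist(v_1(x),P)^2dx\le4n^{-2}+C\varrho^2B^{-1}\log n<\varrho^2/2,
\]
which contradicts (\ref{far}). The claim follows.

Let $a$ be given by Lemma \ref{geo} for this set $D$. For $0\le t\le1$, the vectors $v(\X_t)$ lie within $a$ of the span of the eigenvectors of $\Pi Q\Pi$ whose eigenvalues are at least $a^2$. This span has dimension at most $a^{-2}\tr(\Pi Q\Pi)$. By (D.1) and (D.2),
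\[
\kappa\int_\CC\cost_a\le a^{-2}\,\E\,\tr(\Pi Q\Pi)\le\frac{5i}{na^2}.
\]
Lemma \ref{geo} now gives $nA^2|D|\min(1,qA^{1/k})^\sigma\le B^C$. We use (\ref{mass}), its consequence $A\ge\varrho/\sqrt B$, and $q\ge n\varrho^2/B^5$, to obtain
\[
n\varrho^2\min\big(1,n\varrho^{2+1/k}\big)^\sigma\le B^C.
\]
Thus $n\varrho^2\le B^C$ or $(n\varrho^2)^{1+\sigma}\varrho^{\sigma/k}\le B^C$. Each of these implies (\ref{goal}). \fin

\noindent{\it Step 1: weights for a known design law.} The sets $S_i$ form a stationary sequence. Write $S=S_1$. For a family $\Lambda$ of linear maps $\Lambda_s:\R^s\to\R^G$, $s\subset G$, let $\bar\Lambda$ be the map $g_G\mapsto\E\Lambda_Sg_S$, and put
\[
\Phi(\Lambda)=\sup_{g\in\mathcal F}\|\bar\Lambda g_G-g_G\|^2+n^{-1}\E\nu(\Lambda_S).
\]
We show that $\inf\Phi\le B^C\Delta_n$. The number $\Phi(\Lambda)$ is the maximum of
\begin{equation}\label{saddle}
n^{-d}\,\tr\Big\{(\bar\Lambda-I)\Gamma(\bar\Lambda-I)^*+n^{-1}\E\,\Lambda_S\Xi_S\Lambda_S^*\Big\}
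\end{equation}
over $\Gamma$ in the convex hull of $\{g_Gg_G^*:g\in\mathcal F\}$ and over the nonnegative definite matrices $\Xi_s$ with diagonal entries at most $1$. These sets are convex and compact. Expression (\ref{saddle}) is continuous, convex in $\Lambda$ and linear in $(\Gamma,\Xi)$. By the minimax theorem \cite{Sion}, the infimum and the maximum can be exchanged. We may therefore choose $\Lambda$ for fixed $(\Gamma,\Xi)$.

Write $\Gamma$ as a finite convex combination, with weights $\pi_l$ and functions $g_l\in\mathcal F$. Then $u=(\sqrt{\pi_l}\,g_l)_l$ belongs to $\mathcal A$. Let $U_s$ be the matrix with rows $u(p)^*$, $p\in s$, so that $\Gamma=U_GU_G^*$. Set
\[
Q_s=U_s^*(I+\Xi_s)^{-1}U_s,\qquad H=(I+n\E Q_S)^{-1},\qquad\Lambda_s=nU_GHU_s^*(I+\Xi_s)^{-1}.
\]
Then $(\bar\Lambda-I)U_G=-U_GH$, and (\ref{saddle}) is at most
\begin{equation}\label{post}
n^{-d}\,\tr\big\{U_G\big(H^2+nH(\E Q_S)H\big)U_G^*\big\}=n^{-d}\sum_{p\in G}|w(p)|^2,\qquad\text{where } w=H^{1/2}u.
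\end{equation}
Since $H\preceq I$, we have $w\in\mathcal A$. The diagonal entries of $I+\Xi_s$ are at most $2$, so the Cauchy--Schwarz inequality gives $u(p)u(p)^*\preceq2Q_s$ for $p\in s$. For every $t\in[0,1]$ there is $p\in S$ with $|w(\X_t)-w(p)|\le d/n$. Hence
\[
w(\X_t)w(\X_t)^*\preceq Q:=4H^{1/2}Q_SH^{1/2}+2d^2n^{-2}I,\qquad\E Q\preceq5n^{-1}I.
\]
By Lemma \ref{small}, (\ref{post}) is at most $2\int|w|^2+Cn^{-2}\le B^C\Delta_n$, as required.

We fix $\Lambda$ with $\Phi(\Lambda)\le B^C\Delta_n\le1$ and replace $\Lambda_s$ by $0$ whenever $\nu(\Lambda_s)>n^2$. For $g\in\mathcal F$, this changes $\bar\Lambda g_G$ by at most $d\,\E\nu(\Lambda_S)/n\le d\,\Phi(\Lambda)$ in norm. So we may assume both $\Phi(\Lambda)\le B^C\Delta_n$ and $\nu(\Lambda_s)\le n^2$ for all $s$.

\medskip
\noindent{\it Step 2: the empirical criterion.} Put $Zg=n^{-1}\sum_i\Lambda_{S_i}g_{S_i}-\bar\Lambda g_G$. Let $g$ be a fixed function with $|g|\le1$. Then $\E\|\Lambda_Sg_S\|^2\le n\Phi(\Lambda)$, and the coordinates of $\Lambda_Sg_S$ are bounded by $n^{1+d/2}$. For the lags up to $C\log n$ we use the Cauchy--Schwarz inequality. For the others we use (A.1) and Billingsley's inequality $|\mathrm{Cov}(\xi,\xi')|\le4\alpha\|\xi\|_\infty\|\xi'\|_\infty$ (see \cite{Bosq98}). This gives
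\[
\E\|Zg\|^2\le C\Phi(\Lambda)\log n+C/n\le B^C\Delta_n.
\]
Each component of a function $g\in\mathcal F$ has the form $g_j(x_j)=g_j(0)+\int_0^1g_j'(z){\bf 1}_{\{x_j\ge z\}}dz$, with $|g_j(0)|\le1$ and $|g_j'|\le1$. Therefore
\[
\sup_{g\in\mathcal F}\|Zg\|\le d\|Z{\bf 1}\|+\sum_j\int_0^1\|Z{\bf 1}_{\{x_j\ge z\}}\|\,dz,
\]
and the second moment of this supremum is at most $B^C\Delta_n$. Taking $L_i=\Lambda_{S_i}/n$ in (\ref{Psi}), we conclude that
\begin{equation}\label{minPsi}
\E\min\Psi\le B^C\Delta_n.
\end{equation}

\noindent{\it Step 3: the risk.} Let $(L_i)$ now be the minimizer, which is a function of $(S_1,\dots,S_n)$. We have $\bar Y_i=m_{S_i}+b_i+\bar\varepsilon_i$, where the coordinates of $b_i$ are bounded by $d/n$ and those of $\bar\varepsilon_i$ are averages of $\varepsilon$ over subsets of $[i-1,i]$ determined by $\X$. Thus $\|\sum_iL_ib_i\|^2\le d^2\sum_i\nu(L_i)$. By (N.1),
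\[
\big|\E\big(\langle L_i\bar\varepsilon_i,L_j\bar\varepsilon_j\rangle\mid\X\big)\big|\le\sqrt{\nu(L_i)\nu(L_j)}\,\min\big(1,\,n^{2d}e^{-\kappa(|i-j|-1)}\big).
\]
The first bound comes from the Cauchy--Schwarz inequality, and the second from expanding in coordinates. Summing over $i$ and $j$, and using $\|m_G-m\|\le d/n$, we get
\[
\E\big(\|\widetilde m_T-m\|^2\mid\X\big)\le C(\log n)\min\Psi+Cn^{-2}.
\]
Finally, $\widehat m_T$ is the orthogonal projection of $\widetilde m_T$ onto the additive functions, so $\|\widehat m_T-m\|\le\|\widetilde m_T-m\|$. Theorem \ref{th1} follows from (\ref{minPsi}). \fin

\subsection{Proof of Theorem \ref{th2}}

Assume that $d\ge3$; the case $d\le2$ is treated at the end. For an integer $M\ge2$ put
\[
K=M^{2d-3},\qquad h=M^{-(2d-1)},\qquad\text{so that}\quad Kh=M^{-2},\quad K=h^{-\delta_d}.
\]
We take the least $M$ for which $h^{2k+\delta_d}\le(T\log^2T)^{-1}$.

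We divide the axes into \emph{cells}, each carrying a sign and a label in $\{1,\dots,K\}$. A \emph{dictionary} is a row of $K$ cells of width $h$ and equal sign, labelled $1,\dots,K$ starting from one of its ends, called the \emph{entrance}.

On each axis $j\ge2$, the interval $[0,M^{-2}]$ is a positive dictionary and $[1-M^{-2},1]$ is a negative one. The closed interval between them is the \emph{hall}, and its endpoints are the two entrances. The coordinates $j\ge2$ are called \emph{helpers}.

The first axis is cut into $M$ equal segments. Each segment consists of $K/M$ positive \emph{wide} cells of width $(1-1/M)/K$, followed by a positive dictionary whose entrance is on the left. Every label is given to exactly one wide cell.

Let $\phi$ be a $C^\infty$ function supported in $[0,1]$, symmetric about $1/2$, nondecreasing on $[0,1/2]$, with $\phi(1/2)=1$. Let $e_1,\dots,e_K$ be the canonical basis of $\R^K$. On a cell $[z,z']$ of the axis $j$ with sign $\pm$ and label $l$, put
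\[
v_j(x)=\pm\phi\Big(\frac{x-z}{z'-z}\Big)e_l,
\]
and put $v_j=0$ in the halls. Let $v=\sum_jv_j(x_j)$, with coordinates $v^{[l]}=\langle v,e_l\rangle$. With $\lambda=c_0h^k$ and $c_0$ small, the functions
\[
m_\theta=\lambda\langle\theta,v\rangle,\qquad\theta\in\{-1,1\}^K,
\]
belong to $\mathcal F$. The following lemma provides paths along which a given $\theta_l$ is rarely visible.

\begin{lemma}\label{routes}
One can assign measurably to each $\x\in\CC$ a polygonal route in $\CC$ from $\x$ to ${\bf o}=(0,\frac12,\dots,\frac12)$, of length at most $CMK$, with the following properties. For every $l$, the total variation of $v^{[l]}$ along the route is at most $2d$. Moreover, $v^{[l]}$ vanishes along the whole route, except for $\x$ in a set of measure at most $C/K$.
\end{lemma}

\noindent{\it Proof:} Call \emph{nodes} the endpoints of cells and the points of the halls. We first describe moves along which $v=0$, assuming that all coordinates are at nodes. A helper can move freely in its hall. Two coordinates standing next to cells with the same label and opposite signs can go to the midpoints of these cells together, at speeds proportional to the widths. They can then go down together, each on the side of its choice.

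Call two coordinates a \emph{team} if they stand at the entrances of dictionaries of opposite signs. A team can take any third coordinate across a cell next to it, as follows. Let $l$ be the label of that cell. The two members cross their cells $1,\dots,l-1$ together. The member whose sign is opposite to that of the cell climbs to the middle of its own cell $l$ and comes back, while the third coordinate crosses. The team then returns to its entrances. The total length travelled is bounded.

Two helpers in their halls can form a team. They can therefore bring the other helpers to their halls and the first coordinate to $0$, after which ${\bf o}$ is reached. This requires at most $CMK$ crossings. Similarly, if the first coordinate is at an entrance and one helper is in its hall, these two can form a team. They can bring a second helper, which exists because $d\ge3$, to its hall, and we are back in the previous situation.

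From a general point $\x$ we first reach one of these two situations, moving the coordinates monotonically and one at a time.

(i) If at least two helpers are in their halls, every coordinate lying inside a cell moves to an endpoint of that cell.

(ii) If exactly one helper is in its hall and $x_1$ is in a wide cell, the first coordinate moves to the entrance of the dictionary of its segment. The helpers move as in (i).

(iii) Otherwise, all helpers move to their halls, and the first coordinate moves as in (i).

\noindent We then continue to ${\bf o}$ with $v=0$. In the first phase each coordinate enters at most one cell labelled $l$, which gives the bound on the variation.

The function $v^{[l]}$ can be nonzero on the route in three cases only. The first is that some coordinate of $\x$ is in a cell labelled $l$, which has measure at most $1/K+Mh+2dh$. The second is that (ii) holds and $x_1$ is in the segment containing the wide cell labelled $l$, which has measure at most $CM^{-2(d-2)}M^{-1}$. The third is that (iii) holds. Since the dictionaries of the first axis have total length $1/M$, this has measure at most $CM^{-2(d-1)}+CM^{-2(d-2)}M^{-1}$. Each of these measures is at most $C/K$. \fin

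\noindent{\it The covariate.} Put $\zeta=T^{-3}$ and $\beta=\zeta^{d+1}$. Let $(\tau_i)$ be a stationary renewal process with gaps uniform on $[1/4,1/2]$. Attach to each $\tau_i$ independent marks ${\bf U}_i$ and ${\bf V}_i$, uniform on $\CC$ and on $[-1,1]^d$ respectively. On $[\tau_i,\tau_{i+1}]$, let $\X^0_t$ go from ${\bf o}$ to ${\bf U}_i$ along the route of ${\bf U}_i$, rest there, and return the same way. Each journey is made at constant speed and takes a fraction $\beta$ of the gap. Let ${\bf V}(t)$ interpolate linearly between the values ${\bf V}(\tau_i)={\bf V}_i$. Define $\X_t$ as $\X^0_t+\zeta{\bf V}(t)$, with each coordinate reflected into $[0,1]$.

This process is stationary and continuous. Given the renewal times, the coordinates of ${\bf V}(0)$ are independent and symmetric, with densities at most $1$. So $\X_0$ is uniform if $0$ falls in a rest period, and has a density at most $(2/\zeta)^d$ otherwise. The second case has probability $2\beta$. The density of $\X_0$ is therefore $1+O(\zeta)$.

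The gap following the one that contains $0$ lies in $[0,1]$, and its mark ${\bf U}$ is independent of $\X_0$. With conditional probability at least $1/2$, its $j$-th coordinate differs from $X_{0,j}$ by at least $1/4$. Hence (D.2) holds with $\kappa=1/5$.

The forward recurrence time of $(\tau_i)$ is a Markov process satisfying Doeblin's condition, so it is geometrically mixing. The variable $\X_t$ depends only on the renewal times in $[t-1/2,t+1/2]$ and on their marks. Thus (A.1) holds with a constant that does not depend on $T$.

\medskip
\noindent{\it The noise.} Put $\Omega=T^{6d+10}$. Let $\varepsilon$ be a centred stationary Gaussian process, independent of $\X$, with covariance
\[
\E\varepsilon_0\varepsilon_t=\frac1{\log\Omega}\int_1^\Omega e^{-\mu|t|}\frac{d\mu}\mu\le e^{-|t|}.
\]
It satisfies (N.1), and its spectral density is
\[
\varphi(\omega)=\frac1{\pi\log\Omega}\int_1^\Omega\frac{d\mu}{\mu^2+\omega^2}\ge\frac c{(1+|\omega|+\omega^2/\Omega)\log\Omega}.
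\]
Let $s$ be a Lipschitz function of time with compact support and Fourier transform $\hat s$. By the Cameron--Martin formula, the Kullback divergence between the laws of $\varepsilon+s$ and $\varepsilon$ is a constant multiple of $\mathcal K(s)=\int|\hat s|^2/\varphi$. We have
\begin{equation}\label{KL}
\mathcal K(s)\le C\log^2T\,\Big(\|s\|_2^2+\|s\|_\infty\|s'\|_1+\Omega^{-1}\|s'\|_2^2\Big).
\end{equation}
Indeed, $\int|\omega||\hat s(\omega)|^2d\omega$ is a constant multiple of $\int_0^\infty\|s(\cdot+u)-s\|_2^2\,u^{-2}du$. We bound $\|s(\cdot+u)-s\|_2^2$ by $u^2\|s'\|_2^2$ for $u<1/\Omega$, by $2u\|s\|_\infty\|s'\|_1$ for $1/\Omega\le u\le1$, and by $4\|s\|_2^2$ for $u>1$. The other two terms of $1/\varphi$ are handled by Plancherel's identity.

\medskip
\noindent{\it The information.} Let $\chi$ be the $1$-Lipschitz function equal to $1$ on $[0,T]$ and to $0$ outside $[-1,T+1]$. Changing the sign of $\theta_l$ shifts $Y$ on $[0,T]$ by $\pm(s_0+s_1)$, where
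\[
s_0(t)=2\lambda\chi(t)v^{[l]}(\X^0_t),\qquad s_1(t)=2\lambda\chi(t)\big(v^{[l]}(\X_t)-v^{[l]}(\X^0_t)\big).
\]
At most $CT$ gaps are involved. Since $\|s_0\|_\infty\le2d\lambda$, Lemma \ref{routes} gives
\[
\E\big(\|s_0\|_2^2+\|s_0\|_\infty\|s_0'\|_1\big)\le CT\lambda^2/K .
\]
The function $\lambda v^{[l]}$ has a bounded Lipschitz constant. The routes have length at most $CMK\le T$, and all speeds are at most $CT/\beta$. Consequently
\[
\|s_1\|_\infty\le CT^{-3},\qquad\|s_1'\|_1\le CT^2,\qquad\|s_0'\|_2^2+\|s_1'\|_2^2\le CT^{6d+9}.
\]
We condition on $(\X^0,\X)$, whose law does not depend on $\theta$, and use (\ref{KL}) together with $\mathcal K(s_0+s_1)\le2\mathcal K(s_0)+2\mathcal K(s_1)$. For two values of $\theta$ differing in one coordinate, the divergence between the laws of the observations is then at most
\[
C\log^2T\,\big(T\lambda^2/K+1/T\big)\le Cc_0^2+o(1)\le1/2,
\]
provided that $c_0$ is small and $T$ is large.

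By Assouad's lemma \cite[Theorem 2.12]{Tsybakov}, under this bound every estimator $\widehat\theta$ makes on average at least $K/4$ sign errors for some $\theta$. Let $\psi_l(x_1)$ be the function $\phi-\int\phi$ on $[0,1]$, transported to the wide cell labelled $l$, extended by zero and normalized in $L^2$. The $\psi_l$ are orthonormal and orthogonal to all functions of $(x_2,\dots,x_d)$. Moreover $\theta_l\langle m_\theta,\psi_l\rangle\ge c\lambda K^{-1/2}$. Given an estimator $\widehat m$, let $\widehat\theta_l$ be the sign of $\langle\widehat m,\psi_l\rangle$. Bessel's inequality yields
\[
\max_\theta\E\|\widehat m-m_\theta\|^2\ge\frac{c\lambda^2}K\,\max_\theta\E\,\#\{l:\widehat\theta_l\ne\theta_l\}\ge c\lambda^2\ge c\,(T\log^2T)^{-2k/(2k+\delta_d)}.
\]

For $d\le2$, use the same noise and the same covariate with straight routes. Compare the two constant functions $\pm\lambda$, where $\lambda=c_0(T\log^2T)^{-1/2}$. By (\ref{KL}) with $s=2\lambda\chi$, their divergence is at most $1/2$ for small $c_0$, so the risk is at least $c\lambda^2$. \fin

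\begin{thebibliography}{99}
\bibitem{BB} Blanke, D. and Bosq, D. (2008). Regression estimation and prediction in continuous time. {\it J. Japan Statist. Soc.} 38, 15--26.
\bibitem{Bosq93} Bosq, D. (1993). Vitesses optimales et superoptimales des estimateurs fonctionnels pour les processus \`a temps continu. {\it C. R. Acad. Sci. Paris S\'er. I} 317, 1075--1078.
\bibitem{Bosq97} Bosq, D. (1997). Parametric rates of nonparametric estimators and predictors for continuous time processes. {\it Ann. Statist.} 25, 982--1000.
\bibitem{Bosq98} Bosq, D. (1998). {\it Nonparametric Statistics for Stochastic Processes}, 2nd ed. Springer.
\bibitem{BD} Bouzebda, S. and Didi, S. (2017). Additive regression model for stationary and ergodic continuous time processes. {\it Comm. Statist. Theory Methods} 46.
\bibitem{CY} Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. {\it Ann. Statist.} 39, 2330--2355.
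\bibitem{CL} Castellana, J. V. and Leadbetter, M. R. (1986). On smoothed probability density estimation for stationary processes. {\it Stochastic Process. Appl.} 21, 179--193.
\bibitem{DM} Debbarh, M. and Maillot, B. (2007). Additive regression model for continuous time processes. arXiv:0706.1154.
\bibitem{DM2} Debbarh, M. and Maillot, B. (2008). Asymptotic normality of the additive regression components for continuous time processes. {\it C. R. Acad. Sci. Paris S\'er. I} 346, 901--906.
\bibitem{Donoho} Donoho, D. L. (1994). Statistical estimation and optimal recovery. {\it Ann. Statist.} 22, 238--270.
\bibitem{Homma} Homma, T. (1952). A theorem on continuous functions. {\it K\=odai Math. Sem. Rep.} 4, 13--16.
\bibitem{KST} Kulpa, W., Socha, L. and Turza\'nski, M. (2000). Steinhaus chessboard theorem. {\it Acta Univ. Carolin. Math. Phys.} 41, 47--50.
\bibitem{LN} Linton, O. and Nielsen, J. P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. {\it Biometrika} 82, 93--100.
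\bibitem{Pinsker} Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. {\it Problems Inform. Transmission} 16, 120--133.
\bibitem{SY} Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. {\it Ann. Statist.} 6, 1122--1137.
\bibitem{Sion} Sion, M. (1958). On general minimax theorems. {\it Pacific J. Math.} 8, 171--176.
\bibitem{Sternfeld} Sternfeld, Y. (1986). Uniform separation of points and measures and representation by sums of algebras. {\it Israel J. Math.} 55, 350--362.
\bibitem{Stone} Stone, C. J. (1985). Additive regression and other nonparametric models. {\it Ann. Statist.} 13, 689--705.
\bibitem{Tsybakov} Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.
\bibitem{Whittaker} Whittaker, J. V. (1966). A mountain-climbing problem. {\it Canad. J. Math.} 18, 873--882.
\end{thebibliography}

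\end{document}
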